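# A SHARP DEPTH THRESHOLD FOR FACTORED CHECKABLE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a solver that divides one budget $B$ among $n$ independent components and wins when any of them yields a checked solution. It may pause a component and return to it later. Earlier approximation schemes for shared-budget problems give each component a single uninterrupted use. We determine how far that restriction can be lifted.

If each component can be played at most $D$ times, we compute a policy that attains a $1-\epsilon$ fraction of the optimal success probability using budget $(1+\epsilon)B$. The running time is polynomial in the input length $N$, times a tower of twos of height $2D+O_\epsilon(1)$. Both the tower and the extra budget are necessary unless P = NP. For a fixed $\epsilon$, the task is NP-hard at $D=\frac12\log^*N+O(1)$, so the height is optimal up to an additive constant. Without extra budget, approximation is NP-hard at $D=3$.

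The scheme covers search with independent persistent hidden states and fixed per-component quotas, where the existing grid is doubly exponential in $n$. It also covers finite-horizon bandit superprocesses with boundedly many visits per arm.

## 1 INTRODUCTION

A solver holding many candidate fragments seldom finishes with one before touching the next. It probes several, pursues the most promising, and returns to an earlier one when that attempt disappoints. We ask how well this can be planned when fragments behave independently, a sound checker recognizes success, and all work is charged to one budget.

Anonymous (2027) plan such searches with a grid whose size is exponential in the number of hidden states. They observe that $n$ independent persistent faults create $2^n$ states, and they leave factored models open. Independence alone does not remove the obstacle. Each decision must be weighed against the whole population of paused fragments, which has exponentially many configurations.

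We show that the governing parameter is *depth*, the number of times one component can be played.

- With arbitrarily small fixed slack in the budget, there is a polynomial-time approximation scheme up to depth $\frac12\log^*N-O_\epsilon(1)$.
- At depth $\frac12\log^*N+O(1)$, the same guarantee is NP-hard.
- With no slack, it is NP-hard at depth three.

The algorithm removes one layer at a time. It replaces the last actions of all components by tokens of boundedly many kinds, at the price of two exponentials per layer. The lower bound shows that this growth is real. Two components that share only a coarse clock can test equality of labels, and each further layer makes the label set doubly exponentially larger.

## 2 Factored interface and the depth threshold

**Components and costs.** An instance has $n$ components and an integer budget $B$. Each component is an explicitly listed finite Markov decision process (MDP) with an observed state and a given initial state. Playing an action draws a fresh outcome, consisting of a positive integer cost and either success or a next state. The other components do not move.

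A policy may use the entire history. A success counts if total cost, including the successful action, is within budget. An action that overruns is cut off at the deadline. Write $V^*(B)$ for the optimal success probability.

The instance has *depth* $D$ if no component can be played more than $D$ times. The input length $N$ counts rational probabilities in binary and $B$ in unary. Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. Let $\log^*x$ be the least $j$ with $\operatorname{tow}(j)\ge x$.

**Theorem 1 (Approximation scheme).** *Given a depth-$D$ instance and $\epsilon\in(0,1)$, a deterministic algorithm computes a number $L\ge(1-\epsilon)V^*(B)$ and a randomized policy that succeeds within budget $(1+\epsilon)B$ with probability at least $L$. Computing and executing the policy take time*
$$\operatorname{tow}\big(2D+\log^*(1/\epsilon)+O(1)\big)\cdot N^{O(1)},$$
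*where the implied constants are absolute.*

**Theorem 2 (The depth bound is sharp).** *There are constants $\epsilon_0>0$ and $c$ for which the following is NP-hard. Given a rational $v$ and an instance with deterministic costs and depth at most $\frac12\log^*N+c$, distinguish*
$$V^*(B)\ge v\qquad\text{from}\qquad V^*((1+\epsilon_0)B)\le v-\epsilon_0 .$$

For $\epsilon<\epsilon_0$, the number $L$ of Theorem 1 separates these cases. Since $\operatorname{tow}(\log^*N-1)<N$, lowering the tower's height to $2D-2c-1$ would give P = NP.

**Theorem 3 (Slack is necessary).** *For some $\epsilon_1>0$, it is NP-hard to distinguish $V^*(B)\ge v$ from $V^*(B)\le v-\epsilon_1$ on instances of depth three with deterministic costs.*

**Hidden states.** In the interface of Anonymous (2027), a component has an observed bank of checkpoints and a hidden state $\ell\in[K]$. It has three sorts of action, with known costs and with laws determined by the bank and $\ell$.

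- A *completion* either succeeds or reports rejection and changes nothing.
- A *diagnostic* returns a conditionally independent signal and changes nothing.
- A *refresh* may succeed, return a signal, and change both the bank and the hidden state.

**Corollary 4 (Independent persistent states).** *Consider $n$ such components with independent priors and at most $K$ hidden states each. Allow each component $k$ diagnostics, $r$ refreshes, and any number of completions. Then Theorem 1 holds with $D=k+r+1$ and with $N^{O(1)}$ replaced by $(N/\epsilon)^{O(KD)}$.*

The benchmark is the fully adaptive optimum over $K^n$ joint hidden states. The total number of diagnostics and refreshes may grow with $n$.

**Corollary 5 (Long processes and additive rewards).** *Let the components have arbitrary length, and call a maximal run of consecutive actions on one component a visit. For fixed $D$ and $\epsilon$, the guarantee of Theorem 1 is attainable in polynomial time against the best policy that visits each component at most $D$ times. This statement and Theorem 1 also hold when the objective is the expected sum of nonnegative rewards earned by the deadline.*

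Appendix C proves both corollaries.

## 3 The relationship to stochastic knapsack and bandit superprocesses

**What was known.** Depth one with additive rewards contains adaptive stochastic knapsack (Dean et al., 2008). Bhalgat et al. (2011) gave an approximation scheme with enlarged capacity, and Li & Yuan (2013) allowed correlated rewards and cancellation. Fu et al. (2018) and Segev & Singla (2020) developed general schemes for related dynamic programs and probing problems. These methods group single-use items into a few blocks.

A component that can be resumed and steered is a bandit superprocess (Whittle, 1980). Under a hard budget, the guarantees we know of for this setting are constant factors (Gupta et al., 2011; Ma, 2018).

**Table 1:** Guarantees for independent components sharing a budget. The earlier results concern additive rewards.

| Source | Uses of a component | Budget | Result |
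|---|---|---|---|
| Bhalgat et al.; Li & Yuan | One | $(1+\epsilon)B$ | Factor $1-\epsilon$ |
| Gupta et al.; Ma | Unlimited | $B$ | Constant factor |
| Theorem 1 | $\frac12\log^*N-O_\epsilon(1)$ | $(1+\epsilon)B$ | Factor $1-\epsilon$ |
| Theorem 2 | $\frac12\log^*N+O(1)$ | $(1+\epsilon_0)B$ | Constant gap is NP-hard |
| Theorem 3 | Three | $B$ | Constant gap is NP-hard |

**What is borrowed.** Pooling many low-probability items is central to the depth-one schemes, and randomized counting goes back to Morris (1978). Corollary 4 uses the postponement of completions from Anonymous (2027) and multiplicative Pareto rounding (Papadimitriou & Yannakakis, 2000). The lower bound uses polynomial set designs (Nisan & Wigderson, 1994). Nested encodings were used to force towers in model checking by Frick & Grohe (2004).

The new ingredients are a pooling step that can be iterated, and an equality test that stays sound under every interleaving of the components.

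## 4 Replacing the last layer by a finite inventory

**Games with a small center.** A *game* consists of components and a *center*. The components have $d$ layers of free actions, and states without actions are allowed. An outcome is a next state together with either a symbol from an alphabet $\Sigma$ or silence.

The center is a finite MDP whose initial state may be random. Each emitted symbol forces a transition of the center, while silence leaves it unchanged. The player may also take the center's internal actions at any time. Reaching a terminal center state pays an amount in $[0,1]$, and stopping earlier pays zero. Everything is observed.

The game has *order* $M$ if it has at most $M$ symbols, at most $M$ internal actions and at most $2^M$ center states, and the center terminates within $M$ transitions. The number of components is unrestricted.

**Theorem 6 (Layer removal).** *From a game $G$ of depth $d\ge1$ and order $M\ge16$, one can construct a game $G'$ of depth $d-1$ and order $M'=2^{2^{M^3}}$. Every policy for either game translates into a policy for the other with value lower by at most $8/M$.*

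Call a state with one layer remaining a *box*. Each of its actions is described by the probability of emitting a symbol and by the conditional law of that symbol. These probabilities may occupy widely separated scales, so rounding alone leaves unboundedly many types of box.

We therefore group a box's actions into clusters of comparable probability. The box is registered for its highest cluster whose kind is not yet abundant. Higher clusters can be served from stock, and lower clusters have negligible total probability. A box of very small scale becomes a standard token with proportionally small probability. The center keeps the inventory, and a martingale bound controls shortages in both directions. Appendix A has the details.

**From budgets to games.** A randomized clock turns the budget into a center of order $\operatorname{poly}(1/\epsilon)$. This is the only step that uses slack. After $D$ removals only the center remains, and backward induction solves it. A change of measure converts additive error into relative error (Appendix B).

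## 5 When independent components can test equality

Both lower bounds start from a 3CNF formula, with one *prover* component per variable and one *verifier*. A small chance of a long, certain job makes it costly to delay choosing truth values. The verifier then reveals a random clause. It remains to reward the solver when some prover holds a literal of that clause.

A coarse clock can compare only constantly many labels, by asking whether two jobs fill it exactly. To compare more, let each label be a set of labels from a lower level. One side draws an element of its set at random, and the other chooses an element of its own set. The roles alternate from level to level. Equal labels can be kept equal all the way down, whereas unequal labels rarely meet.

A single action can contain one choice and one draw, so it descends two exponential levels. This matches Theorem 6 and explains the coefficient $\frac12$. With an exact budget, the clock itself has enough resolution and constant depth suffices. Appendix D gives both reductions.

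## 6 SCOPE, RELATED WORK, AND CONCLUSION

For uncontrolled Markov components, an index policy minimizes the expected time to the first success (Dumitriu et al., 2003). That result does not address a deadline, under which two long jobs may be valuable precisely because they fit together.

**Limits.** These are complexity results for a known model. The algorithm's constants rule out direct use, and the hardness gaps are very small. The hard instances need no hidden state, since every action can be read as a refresh with $K=1$. They do rely on irreversible choices within a component. We do not settle unlimited preemption for components without such choices, or unlimited noisy diagnostics per component.

**Conclusion.** The exponential joint state created by independent faults does not prevent near-optimal planning with a little extra budget. The difficulty lies in how often one component can be left and resumed. Unless P = NP, polynomial-time approximation to a small fixed error ends within an additive constant of $\frac12\log^*N$ plays.

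## A LAYER REMOVAL: PROOF OF THEOREM 6

### A.1 Parameters and rounding

Put
$$\lambda=1-M^{-2},\quad \nu=2^{M^2},\quad \eta=2^{-\nu^2},\quad R=2^{\nu^2/2},\quad W=2^{\nu^3}.$$
Let $\delta$ be the largest power of $\lambda$ not exceeding $W^{-4}$, and let $T=\lceil 2M^3R/\delta\rceil$.

A box action has an emission law $q\in\mathbb R_+^\Sigma$ of *mass* $|q|=\|q\|_1\le1$. At most $M$ symbols are emitted, so every policy satisfies
$$\mathbb E[\text{total mass of box actions played}]\le M. \tag{1}$$

A *direction* is a probability vector on $\Sigma$ whose entries are multiples of $M^{-3}$. There are at most $(M^3+1)^M\le\nu$ directions. Assign each nonzero $q$ a direction $u$ within $\ell_1$ distance $M^{-2}$ of $q/|q|$. Round $|q|$ down to a power $m$ of $\lambda$. Then
$$\|q-mu\|_1\le2M^{-2}|q|\le4M^{-2}m .$$

For each box, let $m_u$ be the largest rounded mass in direction $u$, or zero if there is none. The *rounded game* gives that box the actions $m_uu$.

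An original action is imitated by playing $m_uu$ with probability $m/m_u$ and otherwise reporting silence. A rounded action is imitated by an original action attaining $m_u$. Couple emissions maximally. By (1), either translation loses at most $4/M$. From now on $G$ denotes the rounded game.

### A.2 The new game

Sort a box's positive entries $m_u$ in decreasing order. Cut the list wherever an entry is less than $\eta$ times its predecessor, and call the pieces *clusters*.

A cluster's *scale* $s$ is its smallest entry. Its *shape* $\phi$ has $\phi_u=m_u/s$ inside the cluster and zero outside. Nonzero shape entries are powers of $1/\lambda$ in $[1,W]$. Every entry of a later cluster is less than $\eta s$.

The cluster's *kind* is $(\phi,\bar s)$, where $\bar s=\max(s,\delta)$. A kind is *small* if $\bar s=\delta$ and *large* otherwise. Each of its at most $\nu+1$ coordinates takes at most $\nu^4$ values. Hence there are at most $\nu^{4(\nu+1)}\le R$ kinds. Also $\bar s\phi_u\le1$.

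Define $G'$ as follows.

1. Each action leading to a box is paired with a set of *flagged* kinds, chosen by the player. When the box is reached, its first cluster of unflagged kind, if any, is *registered*. A token of that kind is emitted with probability $s/\bar s$, along with any original symbol. The component then ends.
2. The center retains the old center and records the tokens in stock and the number received. If the old center has not terminated and more than $T$ tokens have been received, the game ends with payoff zero.
3. A new internal action spends a token $(\phi,\bar s)$ in a direction $u$ with $\phi_u>0$. It feeds the old center a symbol with law $\bar s\phi_uu$.

The *standard rule* flags a kind once its total registered scale reaches $M^2$. When $d=1$, all boxes are registered in turn under this rule before play. This defines the initial law of the new center.

There are at most $(M+1)(R+1)$ symbols, $M+R\nu$ internal actions and $2^M(T+2)^{R+1}$ center states. The center terminates within $M+2T+1$ transitions. Since $T\le W^5$, the order is at most $W^6\le M'$.

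### A.3 From $G$ to $G'$

Fix a policy for $G$. We describe an *ideal run* that has the policy's exact law and carries extra bookkeeping. Register boxes under the standard rule, so each kind accumulates scale at most $M^2+1$. When the policy plays direction $u$ of a box, consider the cluster containing $u$.

- If it comes after the registered cluster, the play is *skipped*. In the ideal run it still emits with its true law.
- Otherwise the play is a *request* of scale $s$ for that cluster's kind. With probability $s/\bar s$, make a *try*, which emits with law $\bar s\phi_uu$. The try removes a token if one is in stock, and is *short* otherwise.

A request emits with law $s\phi_uu=m_uu$, as required. Halt the run before total requested scale exceeds $M^2$.

A policy for $G'$ can follow this run, reporting silence for skipped plays and short tries. It reproduces the payoff unless one of four events occurs.

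*The run is halted.* Requested scale is at most played mass. By (1) and Markov's inequality, this has probability at most $1/M$.

*More than $T$ tokens arrive.* Their expected number is at most $R(M^2+1)/\delta\le T/M$. The probability is therefore at most $1/M$.

*A skipped play emits.* Each box is played at most once, so the total skipped mass is at most $\eta R(M^2+1)\le1/M$.

*A short try emits.* Fix a kind. Let $A$ be its registered scale, $C$ its requested scale, $X$ its number of tokens received, and $Y$ its number of tries.

At all times $C\le A$. This is immediate if $A\ge M^2$. Otherwise the kind has never been flagged, so every requested cluster of this kind was itself registered. For a large kind it follows that $Y\le X$, and no try is short.

For a small kind,
$$Z=(\delta Y-C)-(\delta X-A)$$
is a martingale. A registration or request of scale $s$ adds conditional variance at most $\delta s$, so $\mathbb EZ^2\le\delta(2M^2+1)$. At the last short try, the number of short tries is $Y-X\le Z/\delta$. Each of them emits with probability at most $\delta W$.

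By Doob's inequality, the probability that a short try of any kind emits is at most
$$RW\cdot2\sqrt{\delta(2M^2+1)}\le 4MR/W\le1/M .$$
With rounding included, the total loss is at most $8/M$.

### A.4 From $G'$ to $G$

Fix any policy for $G'$. Perform its component actions and its old internal actions in $G$, and toss the token coins privately. Put each registered box in a bin for its kind. Every token of a large kind corresponds to a binned box with the required laws, so spending it is simulated exactly.

To spend a small token in direction $u$, set $p=\delta\phi_u\le\frac12$ and $r=p$. Then repeat the following steps.

1. Take a box from the bin. If the bin is empty, take a *fictitious* box of scale $\delta$. Let $m\le p$ be its mass in direction $u$.
2. If $m\ge r$, play it with probability $r/m$ and stop. An unplayed real box returns to the bin.
3. Otherwise play it. Stop if it emits. If it is silent, replace $r$ by $(r-m)/(1-m)$.

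At each stage the remaining emission probability is exactly $r$. The procedure therefore emits with law $pu$, and its expected played mass is $p$.

The boxes played in step 3 satisfy $\prod(1-m)\ge1-p$, so their masses sum to at most $2p$. Hence the played scale is at most $3\delta$ and has conditional mean $\delta$.

With fictitious boxes allowed, this simulates $G'$ exactly. The real policy treats them as silent, and errs only if one would have emitted.

For a small kind, let $A$ and $X$ be as before, $Y$ the number of tokens spent, and $C$ the played scale. Then
$$Z=(C-\delta Y)+(\delta X-A)$$
is a martingale. We have $Y\le X\le T+1$ and $\mathbb EA=\delta\,\mathbb EX$, so
$$\mathbb EZ^2\le9\delta^2\,\mathbb EY+\delta\,\mathbb EA\le10\delta^2(T+1)\le30\delta M^3R .$$

After the last fictitious play the bin is empty, so the total fictitious scale is $C-A\le Z$. By Doob's inequality, the error probability over all kinds is at most $2RW\sqrt{30\delta M^3R}\le1/M$. With rounding included, the loss is at most $5/M$. ∎

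## B FROM GAMES TO BUDGETS: PROOF OF THEOREM 1

Assume $\epsilon\le\frac12$. We may take $D\le N$ and arrange each component in $D$ layers by copying states.

### B.1 Additive error

Fix $\beta\in(0,1)$, and put $J=\lceil16/(\epsilon^2\beta)\rceil$ and $\Delta=B/J$. Cap costs at $2B$. For an outcome of cost $c$, round $c/\Delta$ randomly and without bias to an adjacent integer $j$. Emit $j$ together with a success indicator, and treat a failure with $j=0$ as silence.

The center adds up these integers. It ends with payoff zero when the sum exceeds $(1+\epsilon/2)J$. Otherwise it pays one on a success. This game has order $M_0=5J$.

Under any policy the final sum is at most $4J$, so the expected capped cost is at most $4B$. Rounded cost minus capped cost is a martingale, and an outcome of cost $c$ adds variance at most $\Delta c$. By the maximal inequality, this martingale ever reaches absolute value $\epsilon B/2$ with probability at most $16/(\epsilon^2J)\le\beta$.

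It follows that the game's value is at least $V^*(B)-\beta$. Conversely, a game policy of value $w$ succeeds within $(1+\epsilon)B$ with probability at least $w-\beta$. Capping is harmless because a capped outcome loses the game.

Apply Theorem 6 $D$ times, giving orders $M_0,\dots,M_D$. Solve the final center, and call its value $g$. Each direction of translation loses at most $\sum_j8/M_j\le16/M_0\le\beta$. We obtain a policy that succeeds within $(1+\epsilon)B$ with probability at least
$$g-2\beta\ \ge\ V^*(B)-4\beta. \tag{2}$$

**Running time.** We have $M_{j+1}^4\le2^{2^{M_j^4}}$. For $\beta=\epsilon^3$ this gives $M_D\le\operatorname{tow}(2D+\log^*(1/\epsilon)+O(1))$.

Write all probabilities over a common denominator. A removal multiplies component probabilities by powers of $\lambda$. Their exponents are at most the current bit length times a factor depending only on $M$. Thus it multiplies both the number of entries and their bit length by at most $2^{\operatorname{poly}(M')}$, and the exponent of $N$ does not grow.

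The final initial law is computed by one forward pass over the boxes. During execution, each simulated game makes at most $nD+M_D$ moves. The total time is $2^{\operatorname{poly}(M_D)}N^{O(1)}$.

### B.2 Magnifying rare successes

Let $v(x,b)$ be the optimal success probability of a single component in state $x$ with budget $b$. Dynamic programming computes it. Fix $0<\rho\le\epsilon$ and put $\theta=\rho/\epsilon$.

For each action $a$ at $x$ and each $b\in\{1,\dots,B\}$, define a *compound action*. It plays $a$, incurring some cost $c$, and continues as follows.

- If $c>b$, it gives up.
- If $c\le b$ and $a$ succeeds, it succeeds.
- If $a$ reaches $y$ with $v(y,b-c)\ge\rho$, a *breakout* occurs. The action runs this component optimally for budget $b-c$, and gives up on failure.
- Otherwise it ends at $y$ with cost $c$.

Charge a success $b$ and giving up $3B$. The success probability $s$ of this action is at most $v(x,b)$.

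The *magnified instance* keeps the compound actions with $s\le\rho$. It raises their success probability to $s/\theta$ and multiplies the probabilities of their other outcomes by
$$\chi(s)=\frac{1-s/\theta}{1-s}\in[1-s/\theta,\ 1].$$
Its depth is at most $D$.

For a policy on compound actions, let $s_t$ be the unmagnified success probability at step $t$. Let $S$ be the event of timely success, and $\tau$ the step at which it occurs. Comparing path probabilities gives
$$\theta\,\Pr\nolimits_{\rm mag}(S)=\mathbb E\Big[\mathbf 1_S\prod_{t<\tau}\chi(s_t)\Big]. \tag{3}$$
In particular, a magnified policy of value $L'$ has real value at least $\theta L'$ at the same budget.

**Lemma 7.** *If $V=V^*(B)<\epsilon\rho$, then $\theta V^*_{\rm mag}(B)\ge(1-9\epsilon)V$.*

*Proof.* For a set $I$ of components, let $H_I$ be their optimal value from their current states, with budget $B$ minus their own spending. Set it to zero once one of them succeeds, overruns or gives up. Initially $H_I\le V$. A step in $I$ with timely-success probability $s$ satisfies $s+\mathbb EH_I'\le H_I$.

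The following are therefore nonnegative supermartingales that move only at steps in $I$:
$$H_I,\qquad H_I+\sum_{\text{steps }t\text{ in }I}s_t,\qquad H_I+\mathbf 1\{\text{success in }I\}.$$
One such process for $I$, possibly stopped, times one for $I^c$ is again a supermartingale, because the factors never move together. Its expectation is at most $V^2$. A uniformly random $I$ contains $i$ and excludes $j\ne i$ with probability $\frac14$.

Let $\pi$ be optimal. Let $\tilde\pi$ follow $\pi$ using compound actions, with $b$ always the remaining budget. Every waiting component has $v(x,b)<\rho$, so these actions belong to the magnified instance.

The two policies agree until the first breakout. From then on, $\tilde\pi$ earns at least what $\pi$ earns through the component that broke out. Under $\pi$, stop $H_I$ at the first breakout in $I$, where it is at least $\rho$. The product bound gives
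$$\rho\,\Pr(\text{breakout in }I,\ \text{success in }I^c)\le V^2 .$$
Averaging over $I$ shows that $\tilde\pi$ has value at least $V-4V^2/\rho$.

Now apply (3) to $\tilde\pi$, using $\prod\chi(s_t)\ge1-\sum s_t/\theta$. We split $\mathbb E[\mathbf 1_S\sum_{t<\tau}s_t]$ into two parts.

- After a failed step, the same component later succeeds with conditional probability below $\rho$. Steps on the successful component thus contribute at most $\rho\,\mathbb E\sum_ts_t\le\rho V$.
- Steps on other components contribute at most $4V^2$, by the product bound and averaging over $I$.

Hence
$$\theta V^*_{\rm mag}(B)\ge V-\frac{4V^2}{\rho}-\frac{\rho V+4V^2}{\theta}\ge(1-9\epsilon)V.\qquad∎$$

### B.3 The algorithm

If $V>0$, one component can succeed alone, so $V\ge2^{-N^2}$. Take $\beta=\epsilon^3$. Apply (2) to the original instance, and to the magnified instance for each power of two $\rho\in[2^{-N^2},\epsilon]$. Multiply each magnified guarantee by its $\theta$. Return the largest guarantee, or zero if all are negative, together with its policy. Every candidate is valid by (2) and (3).

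If $V\ge\epsilon^2/2$, the unmagnified run loses at most $4\beta\le8\epsilon V$. If $0<V<\epsilon^2/2$, some candidate has $\rho\in(V/\epsilon,2V/\epsilon]$. Its guarantee is at least
$$(1-9\epsilon)V-4\beta\theta\ge(1-17\epsilon)V .$$
Replacing $\epsilon$ by $\epsilon/17$ proves Theorem 1. ∎

## C HIDDEN STATES AND LONG PROCESSES

### C.1 Proof of Corollary 4

**Postponement.** View a deterministic policy as a tree of unsuccessful outcomes, in which each completion has one child. Traverse the same tree, but record completions without playing them. Play those recorded for a component immediately before its next refresh, or at the leaf.

For every leaf and every sequence of hidden states, the failure probability is the same product of factors in a different order. The cost is also unchanged. Each component now receives at most $k$ diagnostics, at most $r$ stages consisting of a completion block and a refresh, and one final block.

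**A multiplicative library.** A block has a statewise success vector $\alpha$. Appending a completion with rates $s$ gives $s+(1-s)\odot\alpha$. Put $\mu=1-\epsilon/B$.

For each bank, extend retained blocks in order of cost. Keep one block for each cost and each assignment of coordinates to the cells $\{0\}$ and $(\mu^{j+1},\mu^j]$. Positive entries are at least $2^{-N}$, so $(N/\epsilon)^{O(K)}$ blocks remain.

Appending preserves multiplicative domination. By induction, every block of $j\le B$ completions has a retained block of equal cost with $\alpha'\ge\mu^j\alpha\ge(1-\epsilon)\alpha$.

Substitute these blocks without changing the tree. Condition on the hidden states and on the diagnostic and refresh outcomes, generated with completion successes suppressed. The success probability is one if a refresh succeeds, and $1-\prod_t(1-\alpha_t)$ otherwise. This expression is increasing, and concave under a common scaling of the $\alpha_t$. The substitution therefore retains a $1-\epsilon$ fraction of the value.

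By independence, a component's posterior depends only on its own history. Taking those histories as states gives an explicit instance of depth $k+r+1$ and size $(N/\epsilon)^{O(KD)}$. Apply Theorem 1 and halve $\epsilon$. ∎

### C.2 Proof of Corollary 5

Regard each randomized local policy for one visit as a single action, and record the number of visits left in the state. This is a depth-$D$ instance with implicit actions. The values $v(x,b)$ are still computed by dynamic programming. The only other place where actions are enumerated is Section A.1.

Fix a box, the parameter $b$ and the flags. Let $s$ be a visit's success probability and $f$ its emission vector on failure. Both are linear in its occupancy measure over states, actions and elapsed times. The magnified emission law is $(s/\theta)z+\chi(s)f$, where $z$ is the fixed law of the success symbol.

Split $[0,\rho]$ into $M^2$ equal intervals and freeze $\chi$ on each. This makes the law $q$ linear, with relative error $O(M^{-2})$. The unmagnified law is already linear.

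For each interval and direction $u$, solve the linear program that maximizes $|q|$ subject to $\big\|q-|q|u\big\|_1\le M^{-2}|q|$. Up to relative error $O(M^{-2})$, every action is a scaled-down copy of one of these optimizers. Section A.1 then applies with a larger absolute constant, which is absorbed by increasing $M_0$. The time is polynomial for fixed $D$ and $\epsilon$.

For additive rewards, let an outcome with reward $w$ succeed with probability $\zeta w$ and otherwise continue, where $\zeta=\epsilon/(2Bw_{\max})$. At most $2B$ actions finish on time. The success probability $\mathbb E[1-\prod(1-\zeta w)]$ therefore lies between $(1-\epsilon)\zeta$ and $\zeta$ times the expected reward. ∎

## D THE TWO LOWER BOUNDS

We use the following result of Feige (1998). Consider 3CNF formulas with three distinct variables per clause and exactly five occurrences per variable. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses.

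Let there be $n\ge6$ variables. Each occurs in a fraction $p=3/n$ of the clauses, and $(1-p)^n\ge1/64$.

### D.1 Forcing early commitment

A prover's first action costs one and *commits* to one of its variable's two literals. With probability $p$ it instead reaches a *jackpot*, whose only action is a job that surely succeeds. The verifier's first action, its *opening*, reveals a uniform clause. In both constructions, a jackpot job is affordable after all $n$ commitments, but not together with the opening.

Run a policy with all successes other than jackpot jobs suppressed. Let $\omega$ be the product of the failure probabilities of the actions played, so the policy fails with probability $\mathbb E\omega$.

Consider the moment just before the opening, or the end of the run if there is no opening. Let $E$ be the event that no jackpot has appeared by then. On $E$, no jackpot job is played. Call the run *dead* if there is no opening, or if at that moment all three variables of the revealed clause were committed to falsifying values.

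**Lemma 8.** *In the unsatisfiable case, for every $g\in[0,1]$,*
$$\mathbb E[\mathbf 1_E(1+g\mathbf 1_{\rm dead})]\ge(1+g\gamma)(1-p)^n .$$

*Proof.* Let $t$ variables be uncommitted at that moment. On $E$, the run is dead with conditional probability at least $(\gamma-pt)^+$. Moreover
$$1+g(\gamma-pt)^+\ \ge\ \frac{1+g\gamma}{1+pt}\ \ge\ (1+g\gamma)(1-p)^t .$$
The process $\mathbf 1\{\text{no jackpot yet}\}(1-p)^{\#\text{uncommitted}}$ is a martingale starting at $(1-p)^n$. Take expectations. ∎

### D.2 Proof of Theorem 2

**Labels.** Fix a power of two $r_0\ge2^{12}/\gamma$ and put $q_0=r_0^2$. Let $Q$ be the least power of four that is at least $\max(2n,q_0)$. Define
$$r_j=\sqrt{q_j},\qquad q_{j+1}=\min(2^{r_j},Q).$$
Let $h$ be least with $q_{h-1}=Q$, so $q_h=Q$ as well. Before the cap is reached, $r_{j+1}/4\ge2^{r_j/4}$ and $r_{j+1}\ge4r_j$. Hence $h\le\log^*n+O(1)$, and $r_j\ge4^jr_0$ for $j\le h-2$.

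The level-$j$ labels are the elements of $\mathbb F_{q_j}^3$. Give each level-$(j+1)$ label $f$ its own polynomial $P_f$ over $\mathbb F_{q_j}$ of degree below $r_j$. This is possible because $q_j^{r_j}\ge q_{j+1}^3$. Fix a map $\psi:\mathbb F_{q_{j+1}}\to\mathbb F_{q_j}$ whose fibers have equal size. The *children* of $f=(f_1,f_2,f_3)$ are
$$\Gamma(f)=\{(\psi(f_2),z,P_f(z)):z\in\mathbb F_{q_j}\}.$$

Two properties follow.

- **(i)** For distinct level-$(j+1)$ labels $f$ and $f'$, a uniform child of $f$ lies in $\Gamma(f')$ with probability at most $1/r_j$. Indeed, $P_f$ and $P_{f'}$ agree at fewer than $r_j$ points.
- **(ii)** Let $f$ be a uniform child of any level-$(j+2)$ label. A fixed level-$j$ label lies in $\Gamma(f)$ with probability at most $1/q_j$. Indeed, $\psi(f_2)$ is uniform.

Represent the $2n$ literals by level-$h$ labels with distinct second coordinates. Since $q_h=q_{h-1}$, their sets of children are disjoint.

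**The instance.** Put $\Lambda=2^{h+2}n$, $U=2q_0^3+3$ and $B=(U+\frac12)\Lambda$. Identify the level-zero labels with $1,\dots,q_0^3$. A job of $u$ *units* costs $u\Lambda$ and fails with probability $2^{-u}$. The opening is a one-unit job. A jackpot job costs $U\Lambda$.

A prover's level-$h$ label is its literal. The verifier chooses its level-$h$ label from the clause. Each component then descends through children. At levels $h-1,h-3,\dots$, provers draw a uniform child and the verifier chooses one. At the other levels the roles are reversed.

Choices are part of the action that makes the next draw or the final job. A draw at level $j$ costs $\Lambda/2^{j+3}$. With final label $a$, the verifier's job has $a$ units. With final label $b$, a prover's job has $U-1-b$ units.

The instance has polynomial size and depth at most $h/2+3$.

**Satisfiable case.** Commit to a satisfying assignment, and play a jackpot job if one appears. Otherwise open, and select a prover holding a literal of the clause. At each level let the drawing side move first and the other side copy it. Then play both final jobs.

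Commitments and draws cost at most $n+\Lambda/4\le\Lambda/2$, and the jobs total $U$ units. The failure probability is $2^{-U}(1-p)^n$.

**Unsatisfiable case.** Allow any budget below $(U+1)\Lambda$. Call a run *perfect* if its non-jackpot jobs total exactly $U$ units. On $E$,
$$\omega\ge2^{-U}(1+\mathbf 1\{\text{not perfect}\}). \tag{4}$$
Two prover jobs exceed $U$ units. A perfect run therefore contains the opening, the verifier's job and one prover's job, with equal final labels. It also spends less than $\Lambda$ on draws.

Fix a prover and a level $j\le h-2$. Of this prover and the verifier, one draws a level-$j$ label $x$ from a parent $f$, and the other draws a level-$(j+1)$ label $f'$. Say that they *collide* if $f\ne f'$ and $x\in\Gamma(f')$, with total spending on draws still below $\Lambda$ after both.

Condition on the history just before the later of these two draws, including the choices made in that action. If the later draw is $x$, property (i) applies. If it is $f'$, property (ii) applies. Either way the collision probability is at most $1/r_j$.

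Fewer than $2^{j+4}$ provers can make their draw within this spending limit. So the probability of any collision is at most
$$\sum_j2^{j+4}/r_j\le32/r_0\le\gamma/128 .$$

In a perfect run without collisions, equality at level $j\le h-2$ forces equality at level $j+1$. By disjointness, equality at level $h-1$ forces equal literals. Such a run is not dead. Lemma 8 with $g=1$ and (4) now give
$$\mathbb E\omega\ge2^{-U}\big[(1+\gamma)(1-p)^n-\gamma/128\big]\ge2^{-U}(1-p)^n+2^{-U}\gamma/128 .$$
Take $\epsilon_0=2^{-U}\gamma/128$, which also ensures $(1+\epsilon_0)B<(U+1)\Lambda$. ∎

**Additive rewards.** Remove the successes. Give each ordinary job one reward per unit, and a jackpot job reward $U+1$. The shortfall from $U+1$ is nonnegative, and on $E$ it is at least $1+\mathbf 1\{\text{not perfect}\}$. The same calculation gives a constant gap for bandit superprocesses with additive rewards, at the same depth and with slack.

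### D.3 Proof of Theorem 3

Number the literals $i=0,\dots,2n-1$. Literal $i$ has a *low key* $(n+2)i$ and a *high key* $(n+2)(i+2n)$. Put $\Lambda=8n(n+2)$ and $B=11\Lambda+n+1$. All keys are below $\Lambda/2$. A jackpot job costs $11\Lambda$.

After committing, a prover may pay $6\Lambda$ to draw one of its literal's two keys, $b$, uniformly. At most one such draw is affordable. The prover may then play one of two jobs:

- a *long* job of cost $3\Lambda-b$, which fails with probability $\frac14$;
- a *short* job of cost $\Lambda+b$, which fails with probability $\frac12$.

The opening costs $\Lambda$ and never succeeds. The verifier's second action costs one, chooses a key $a$ of a literal in the clause, and tosses a coin with heads probability $\frac23$. Its final job fails with probability $\frac14$. That job costs $\Lambda+a$ after heads and $3\Lambda-a$ after tails. The depth is three.

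Distinct keys differ by at least $n+2$, while unit-cost actions total at most $n+1$. After heads, the verifier's job therefore fits with the long job exactly when $a\le b$. After tails, it never fits with the long job, and it fits with the short job exactly when $a\ge b$. On $E$,
$$\omega\ge\tfrac1{16}(1+\mathbf 1\{a>b\})\ \text{ after heads},\qquad \omega\ge\tfrac18(1+\mathbf 1\{a<b\})\ \text{ after tails}.$$
If the coin is never tossed, or no prover draws, then $\omega\ge\frac14$.

In the satisfiable case, commit to a satisfying assignment and play any jackpot job. Otherwise open, let a satisfying prover draw, choose $a=b$, and play the best pair of jobs that fits. The failure probability is $(1-p)^n/12$.

In the unsatisfiable case, condition on a history in $E$ up to the choice of $a$.

- If a prover has already drawn, the conditional mean of $\omega$ is at least $\frac1{12}+\frac1{24}\mathbf 1\{a\ne b\}$. A dead run has $a\ne b$.
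- If no prover has drawn and $a$ is low, any draw after tails exceeds $a$ with probability at least $\frac12$. If $a$ is high, any draw after heads is below $a$ with probability at least $\frac12$. In both cases the conditional mean is at least $\frac1{12}+\frac1{48}$.

Therefore $\mathbb E\omega\ge\frac1{12}\mathbb E[\mathbf 1_E(1+\frac14\mathbf 1_{\rm dead})]$. Lemma 8 gives
$$\mathbb E\omega\ge(1-p)^n/12+\gamma/3072 .$$
Take $\epsilon_1=\gamma/3072$. ∎
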